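\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\KL}{d_{KL}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\R}{\mathbb R}

\title{Variational Bayes Neural Networks with Hierarchical Priors:\\
Exact Risk and a Phase Transition at Quadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian neural networks are commonly given hyperpriors on the noise variance and on the scale of the weights. We determine the large sample behavior of the mean-field variational posterior under such a prior, for a logistic network with $k$ hidden nodes fitted to $n$ observations. For $k\ge n$ and any non-constant square integrable regression function, the variational posterior is consistent if and only if $k=o(n^2)$. For $\sqrt n\ll k\ll n^2$ and a smooth regression function, its risk is asymptotic to $A(k/n^2)^{1/3}$. We identify the constant $A$ and the limit law, which is a rescaled copy of the Gaussian process of the prior. If $k/n^2\to c$, the variational posterior is described by a deterministic minimization problem. At a critical value $c_*\le1$ the solution jumps from an informative fit to a point mass at a constant function. For $c>1$ this collapse occurs at every depth and every signal-to-noise ratio. The true posterior, under a hyperprior of bounded support, is consistent at all these widths.
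\end{abstract}

\section{Introduction}

In the Bayesian neural networks of MacKay \cite{Mac} and Neal \cite{Neal}, the noise variance and the scale of the weights are learned from the data. Many implementations of variational Bayes (VB) do the same \cite{Gra,Wu,Tom}, although the practice has not always been found helpful \cite{Blu}. The statistical theory of VB for neural networks has mostly kept the scale of the weights fixed. This article studies what happens when it is learned.

We consider the network
\begin{equation}\label{e:net}
f_{\bb\theta}(\bb x)=\beta_0+\sum_{j=1}^{k}\beta_j\,\psi(\gamma_j^\top\tilde{\bb x}),\qquad \psi(u)=\frac1{1+e^{-u}},\qquad \tilde{\bb x}=(1,\bb x),
\end{equation}
with $k=k_n$ nodes. Lee \cite{Lee} proved consistency of the true posterior for Gaussian priors and $k\sim n^a$, $a<1$. Bhattacharya and Maiti \cite{BM} proved consistency of the mean-field variational posterior in the same range, with the noise variance known or unknown. They left open the rate of contraction, which they expected to follow that of the true posterior, and the effect of hierarchical priors on this rate.

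Upper bounds on variational contraction rates are now available in general models \cite{AR,YPB,ZG}. For neural networks they have been obtained with spike-and-slab priors \cite{CA,BSC}, with a prior on the architecture \cite{OL}, and with heavy-tailed priors of prescribed small scale \cite{CE}. These results give sufficient conditions. They do not identify the actual risk of VB, or the width at which it stops working.

A second group of results concerns failure. Trippe and Turner \cite{TT} observed that VB prunes hidden nodes. Coker et al.\ \cite{Cok} proved that, with fixed hyperparameters and an odd activation, the variational posterior of a wide network reverts to the prior. Their bounds take effect when $k\gg n^{L+1}$, where $L$ is the number of hidden layers. Zhang and Randrianarisoa \cite{ZR} found the exact threshold for the predictive mean of a linear network with one hidden layer, again with fixed hyperparameters. The order $n^2$ thus appears in both papers, but neither proves consistency below it for a nonlinear network. Learned hyperparameters are known to be biased by the variational approximation \cite{TS,HPH}. They have been analyzed in matrix factorization \cite{Nak}, linear regression \cite{LD} and Gaussian process regression \cite{NS}.

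{\it Our contribution:} We put hyperpriors on the noise variance and on the variance of the output weights in \eqref{e:net}, and solve the resulting variational problem to first order.
\begin{enumerate}
\item For $k\ge n$, the variational posterior is consistent exactly when $k=o(n^2)$ (Theorem \ref{t:cons}). The fixed prior of \cite{BM} already fails when $\liminf k/n>1$ (Proposition \ref{p:fixed}).
\item At $k\sim cn^2$ there is a discontinuous phase transition, with a formula for the critical value of $c$ (Theorem \ref{t:jump}).
\item For $\sqrt n\ll k\ll n^2$, the squared rate of contraction is exactly $(k/n^2)^{1/3}$. We obtain the constant, the limit law, the bias of the noise variance and the limiting coverage of credible sets (Theorem \ref{t:rate}).
\item If $\liminf k/n^2>1$, neither extra layers nor hyperpriors on the hidden weights prevent collapse (Theorem \ref{t:deep}). Exact Bayesian inference has no such limit on the width (Theorem \ref{t:true}). Under hierarchical priors, therefore, the variational rate does not follow the rate of the true posterior.
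\end{enumerate}

The main difficulty is to rule out that the optimum fits the noise, since entropy bounds that count parameters are too crude here. We use the sign symmetry of the nodes instead. The cost to VB of breaking a symmetry has been studied as a defect of the method \cite{Kur,Gel}. Here it bounds the complexity of the variational estimate.

Section 2 sets up the model. Section 3 treats consistency and the phase transition, and Section 4 the rate of contraction. Section 5 treats deep networks and the true posterior. Section 6 is a discussion. Supporting results are proved in the Appendix.

\section{Model and Assumptions}

The observations are i.i.d.\ with
$$y_i=f_0(\bb x_i)+\xi_i,\qquad \bb x_i\sim U(0,1)^p,\qquad \xi_i\sim N(0,\sigma_0^2)\ \text{independent of }\bb x_i.$$
The dimension $p$ is fixed, $\sigma_0>0$ and $f_0\in L^2=L^2([0,1]^p)$. We write $\|\cdot\|$ for the norm of $L^2$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Put $\sd(f)=\|f-\int f\|$, $\sigma_y^2=\sigma_0^2+\sd(f_0)^2$ and $\psi_\gamma(\bb x)=\psi(\gamma^\top\tilde{\bb x})$. The symbols $E_0$, $o_P$ and $O_P$, and limits of random quantities, refer to the law of the data. Throughout, $k/\sqrt n\to\infty$.

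\medskip\noindent{\bf Prior distribution:} For fixed $\zeta,\alpha,\lambda>0$, the prior $p(\bb\omega)$ on $\bb\omega=(\bb\theta,z,\sigma^2)$ is
\begin{equation}\label{e:prior}
\beta_0\sim N(0,\zeta^2),\quad \gamma_j\sim p_\gamma=N(0,\zeta^2I),\quad \beta_j\mid z\sim N(0,z/k),\quad z\sim g,\quad \sigma^2\sim IG(\alpha,\lambda),
\end{equation}
with no dependence other than that shown. The factor $1/k$ is the scaling of \cite{Neal}. We assume:

\smallskip\noindent (H) The density $g$ is positive and continuous on an interval $(0,\bar z)$, $0<\bar z\le\infty$, and zero elsewhere. Further, $zg(z)$ is bounded, and $\log(zg(z))=O(1/z)$ as $z\downarrow0$.

\smallskip\noindent This covers inverse-gamma and log-normal priors on $z$, and half-Cauchy, half-normal and uniform priors on $\sqrt z$.

\medskip\noindent{\bf Posterior:} Let $L(\bb\omega)$ be the likelihood, $L_0$ the true likelihood, and $Z=\int(L/L_0)\,p\,d\bb\omega$. The posterior density is $\pi=Lp/(L_0Z)$.

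\medskip\noindent{\bf Variational family:} The family $\mathcal Q_n$ consists of the product laws $q$ under which $\beta_j\sim N(m_j,s_j^2)$ for $0\le j\le k$, each $\gamma_j$ has a Gaussian law $\nu_j$ with diagonal covariance, and $z$ and $\sigma^2$ have arbitrary densities $q_z$ and $q_\sigma$. Let $\KL(q,p)=\int q\log(q/p)$. A variational posterior is any measurable choice of $\pi^*\in\mathcal Q_n$ with
$$\KL(\pi^*,\pi)\le\inf_{q\in\mathcal Q_n}\KL(q,\pi)+1.$$
The optimal $q_\sigma$ is inverse-gamma, and so is the optimal $q_z$ if $g$ is. Hence the results also apply to Gaussian and inverse-gamma families of the kind used in \cite{BM}.

\medskip\noindent{\bf Hellinger neighborhood:} As in \cite{BM}, $\mathcal V_\varepsilon=\{\bb\omega:d_H(l_0,l_{\bb\omega})<\varepsilon\}$, where $l_0$ and $l_{\bb\omega}$ are the densities of one observation and
\begin{equation}\label{e:hell}
d_H(l_0,l_{\bb\omega})=\int(\sqrt{l_0}-\sqrt{l_{\bb\omega}})^2
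=2-2\sqrt{\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}}\int\exp\Big(-\frac{(f_{\bb\theta}-f_0)^2}{4(\sigma^2+\sigma_0^2)}\Big)d\bb x.
\end{equation}

\noindent{\bf Variational objective:} To $q\in\mathcal Q_n$ we attach
\begin{gather*}
\hat f=E_qf_{\bb\theta},\qquad V=E_q\|f_{\bb\theta}-\hat f\|^2,\qquad V_n=E_q\|f_{\bb\theta}-\hat f\|_n^2,\qquad D=\|y-\hat f\|_n^2+V_n,\\
t=1/E_q(1/z),\qquad K=\KL\big(q(\bb\theta),\,p(\bb\theta\mid z=t)\big).
\end{gather*}
Unless another $q$ is named, these symbols refer to $\pi^*$. Let $F(q)=\KL(q,\pi)-\log Z$, $S=\|\xi\|_n^2$ and $n'=n+2\alpha$. By Lemma \ref{l:dec}, $F(q)$ differs by a term free of $q$ from
\begin{equation}\label{e:J}
J(q)=\frac{n'}2\log\frac{D+2\lambda/n}{S+2\lambda/n}+K+H+R.
\end{equation}
Here $H$ depends only on $q_z$ and is bounded below by a constant, and $R\ge0$ vanishes at the optimal $q_\sigma$.

\medskip\noindent{\bf Variational seminorm:} For a nondegenerate Gaussian law $\nu$ on $\R^{p+1}$ with diagonal covariance, put
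$$\varphi_\nu=\int\psi_\gamma\,\nu(d\gamma)-\tfrac12,\qquad w(\nu)=\sqrt{2\KL(\nu,p_\gamma)}.$$
The cost of a finite sum $b+\sum_lc_l\varphi_{\nu_l}$ is $\sum_l|c_l|w(\nu_l)$. We define $\|f\|_*$ as the infimum of the numbers $M$ such that $f$ is an $L^2$ limit of finite sums of cost at most $M$. It is a weighted relative of the variation norm of a network \cite{Bar,Bach}. By Lemma \ref{l:norm}, it vanishes only on constants and is finite for every $C^\infty$ function, in particular for every finite logistic network.

Finally, let $G$ be the centered Gaussian element of $L^2$ with covariance $\int\psi_\gamma(\bb x)\psi_\gamma(\bb x')\,p_\gamma(d\gamma)$, and let $v=E\|G\|^2$. Since $\int\psi_\gamma\, p_\gamma(d\gamma)=1/2$, we have $v\ge1/4$.

\section{Consistency of the variational posterior with learned scales}

For $0<c<\infty$, $f\in L^2$ and finite $t\in[0,\bar z]$, define
\begin{equation}\label{e:Phi}
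\Phi_c(f,t)=\frac12\log\big(\sigma_0^2+\|f-f_0\|^2+vt\big)+\sqrt{\frac ct}\,\|f\|_* .
\end{equation}
At $t=0$ the last term is $0$ if $f$ is constant and $\infty$ otherwise. By Lemma \ref{l:norm}(1), $\Phi_c$ is lower semicontinuous with compact sublevel sets. Its set $\mathcal M_c$ of minimizers is therefore nonempty and compact.

\begin{theorem}\label{t:cons}
Let $f_0\in L^2$ be non-constant, $k\ge n$ and $k/n^2\to c\in[0,\infty]$.
\begin{enumerate}
\item If $c=0$, then $\pi^*(\mathcal V_\varepsilon^c)\to0$ for every $\varepsilon>0$.
\item If $0<c<\infty$, the distance in $L^2\times\R$ from $(\hat f,t)$ to $\mathcal M_c$ tends to $0$. Moreover $V-vt\to0$, and for every $\varepsilon>0$
$$\pi^*\big(\,\big|\sigma^2-\sigma_0^2-\|\hat f-f_0\|^2-vt\big|>\varepsilon\big)\to0.$$
\item If $c>0$, then $\pi^*(\mathcal V_\varepsilon)\to0$ for some $\varepsilon>0$.
\end{enumerate}
Consequently, for $k\ge n$ the variational posterior is consistent if and only if $k=o(n^2)$.
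\end{theorem}

No approximation rate or coefficient bound is assumed for $f_0$. The form of \eqref{e:Phi} reflects a conflict. Almost all nodes stay near the prior and together add noise of variance $vt$, which favors a small $t$. The other nodes carry the signal, at a KL cost of $\sqrt{k/t}\,\|\hat f\|_*$, which favors a large $t$.

The proof compares the upper bound on $J(\pi^*)$ from Proposition \ref{p:upper} with a lower bound from Proposition \ref{p:key} and the inequality
\begin{equation}\label{e:K}
K\ge\sqrt{k/t}\,\|\hat f\|_*
\end{equation}
of Lemma \ref{l:mean}.

\begin{proof}
(1) Given a small $\delta>0$, apply Proposition \ref{p:upper} with $t_n=\delta$ and a smooth $f$ such that $\|f-f_0\|^2\le\delta$. This gives $J(\pi^*)/n\le C\delta+o_P(1)$. Hence Proposition \ref{p:key} applies with some deterministic $e_n\to0$. It shows that $\|\hat f-f_0\|_n$, $V$ and $D-\sigma_0^2$ tend to $0$, and that the variation norm $\|\hat f\|_B$, defined in the Appendix, is $o_P(\sqrt n)$. Lemma \ref{l:emp} then gives $\int\min(|\hat f-f_0|,1)\to0$. Since $V\to0$, also $E_{\pi^*}\int\min(|f_{\bb\theta}-f_0|,1)\to0$. By Lemma \ref{l:dec}, $\sigma^2$ concentrates at $\sigma_0^2$. The claim follows from \eqref{e:hell}.

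(2) The infimum of $\Phi_c$ is unchanged if $t$ is restricted to $(0,\bar z)$. Applying Proposition \ref{p:upper} to fixed pairs $(f,t)$ gives
$$J(\pi^*)/n\le\min\Phi_c-\log\sigma_0+o_P(1).$$
So Proposition \ref{p:key} applies with $e_n=1$. It shows that $D$ and $K/n$ are $O_P(1)$, that $V=s_0^2+vt+o_P(1)$, and that
$$D=\sigma_0^2+\|\hat f-f_0\|^2+vt+s_0^2+o_P(1).$$
With \eqref{e:J} and \eqref{e:K} we obtain
$$J(\pi^*)/n\ge\tfrac12\log\big(\sigma_0^2+\|\hat f-f_0\|^2+vt+s_0^2\big)+\sqrt{c/t}\,\|\hat f\|_*-\log\sigma_0-o_P(1).$$
The two bounds force $s_0\to0$ and $\Phi_c(\hat f,t)\to\min\Phi_c$. Compactness of the sublevel sets gives convergence to $\mathcal M_c$. Lemma \ref{l:dec} gives the statement on $\sigma^2$.

(3) Let $c<\infty$. The compact set $\mathcal M_c$ does not contain $(f_0,0)$, so $\|f-f_0\|^2+vt$ is bounded away from $0$ on it. By (2), $\pi^*(\sigma^2>\sigma_0^2+\delta)\to1$ for some $\delta>0$. If $c=\infty$, the same follows from Theorem \ref{t:deep}, since $\sigma_y>\sigma_0$. Now use \eqref{e:hell}. The last assertion follows by passing to subsequences.
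\end{proof}

We next describe $\mathcal M_c$. Define
\begin{equation}\label{e:cstar}
c_*=\sup\left\{\frac{t}{4\|f\|_*^2}\Big(\log\frac{\sigma_y^2}{\sigma_0^2+\|f-f_0\|^2+vt}\Big)_+^2:\ 0<\|f\|_*<\infty,\ 0<t<\bar z\right\}.
\end{equation}

\begin{theorem}\label{t:jump}
Let $f_0\in L^2$ be non-constant. Then $0<c_*\le1$. Suppose $k/n^2\to c\in(0,\infty)$.
\begin{enumerate}
\item If $c>c_*$, then $E_{\pi^*}\|f_{\bb\theta}-\int f_0\|^2\to0$, and $\sigma^2$ concentrates at $\sigma_y^2$.
\item If $c<c_*$, then $V\ge c\sigma_0^2-o_P(1)$ and $\sd(\hat f)\ge c\sigma_0^2/(2\sigma_y)-o_P(1)$.
\end{enumerate}
\end{theorem}

The lower bounds in (2) stay positive as $c\uparrow c_*$. Thus the fitted function and the posterior variance both jump at $c_*$. Above $c_*$ the variational posterior attributes all variation in $y$ to noise and reports no uncertainty about $f$. This differs from the case of fixed scales in \cite{Cok}, where the uncertainty of the prior is retained.

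\begin{proof}
Smooth functions are dense in $L^2$, so some pair in \eqref{e:cstar} has $\|f-f_0\|^2+vt<\sd(f_0)^2$. Hence $c_*>0$.

Among pairs with $f$ constant, $\Phi_c$ has the unique minimizer $(\int f_0,0)$, with value $\log\sigma_y$. If $c>c_*$, every non-constant $f$ has $\Phi_c(f,t)>\log\sigma_y$, by \eqref{e:cstar}. Statement (1) now follows from Theorem \ref{t:cons}.

If $c<c_*$, then $\min\Phi_c<\log\sigma_y$. So every $(f,t)\in\mathcal M_c$ has $\sd(f)>0$ and $t>0$. Put $u=vt$ and $T=\sigma_0^2+\|f-f_0\|^2+u$. The triangle inequality gives $\sigma_y\le\sqrt{T-u}+\sd(f)$. Using $\|f\|_*\ge2\sd(f)$ and $v\ge1/4$,
$$\sd(f)\sqrt{\frac cu}\le\sqrt{\frac ct}\,\|f\|_*<\log\frac{\sigma_y}{\sqrt T}\le\frac{\sd(f)}{\sqrt T}.$$
Therefore $u>cT$. This implies $u>c\sigma_0^2$ and $c<1$, so that $c_*\le1$. The display also gives $T<\sigma_y^2$. Hence $u<\sigma_y^2-(\sigma_y-\sd(f))_+^2\le2\sigma_y\sd(f)$. Statement (2) follows from Theorem \ref{t:cons}.
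\end{proof}

The hyperprior is what makes consistency possible in the range $n\ll k\ll n^2$, as the following comparison shows. It is proved in the Appendix.

\begin{proposition}\label{p:fixed}
Replace the prior of $\beta_1,\dots,\beta_k$ in \eqref{e:prior} by the fixed prior $N(0,\zeta^2)$ of \cite{BM}, and let $\pi^*$ be an exact minimizer. If $\liminf k/n>1$, then $\pi^*(\sigma^2>n^{1/4}/2)\to1$.
\end{proposition}

\section{Rate of contraction of the variational posterior}

Put
$$r_n=\Big(\frac k{n^2}\Big)^{1/3},\qquad A=\big(v\,\sigma_0^4\,\|f_0\|_*^2\big)^{1/3}.$$

\begin{theorem}\label{t:rate}
Suppose $0<\|f_0\|_*<\infty$, $k/\sqrt n\to\infty$ and $k/n^2\to0$. Then:
\begin{enumerate}
\item $E_{\pi^*}\|f_{\bb\theta}-f_0\|^2=(A+o_P(1))\,r_n$, and $\|\hat f-f_0\|^2=o_P(r_n)$.
\item The law under $\pi^*$ of
$$\Big(\frac{f_{\bb\theta}-f_0}{\sqrt{r_n}},\ \frac{\sigma^2-\sigma_0^2}{r_n},\ \frac{d_H(l_0,l_{\bb\omega})}{r_n}\Big)$$
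converges weakly on $L^2\times\R^2$, in probability, to the law of $\big(\sqrt{A/v}\,G,\ A,\ A\|G\|^2/(4v\sigma_0^2)\big)$.
\item $F(\pi^*)=\big(3A/(2\sigma_0^2)+o_P(1)\big)(nk)^{1/3}$.
\end{enumerate}
\end{theorem}

Since $\|G\|>0$ almost surely, $r_n$ is both an upper and a lower rate of contraction in $d_H$. For $k\sim n^a$ with $1/2<a<2$, the rate is $n^{-(2-a)/3}$. Neither the rate nor the constant depends on the hyperprior $g$.

\begin{proof}
Write $r=r_n$. The assumptions say that $r\to0$ and $nr^2\to\infty$. Note that $\sqrt{k/r}=nr=(nk)^{1/3}$, $kr=(nr^2)^2$ and $nr/k=1/(nr^2)$. The function
$$\Psi(\tau)=\frac{v\tau}{2\sigma_0^2}+\frac{\|f_0\|_*}{\sqrt\tau},\qquad\tau>0,$$
has the unique minimizer $\tau_0=A/v$, and $\Psi(\tau_0)=3A/(2\sigma_0^2)$. Proposition \ref{p:upper} with $f=f_0$ and $t_n=\tau_0r$ gives
\begin{equation}\label{e:up}
J(\pi^*)/(nr)\le\Psi(\tau_0)+o_P(1).
\end{equation}
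So Proposition \ref{p:key} applies with $e_n=r$. By Lemma \ref{l:norm}, $f_0$ is bounded, and hence $\|f_0\|_n^2-\|f_0\|^2=O_P(n^{-1/2})$. Therefore
\begin{equation}\label{e:Dr}
D-S=\|\hat f-f_0\|^2+s_0^2+vt+o_P(r)=O_P(r).
\end{equation}
In particular $\hat f\to f_0$ in $L^2$. Lower semicontinuity gives $\|\hat f\|_*\ge(1-o_P(1))\|f_0\|_*$. Expanding the logarithm in \eqref{e:J} and using \eqref{e:K},
$$\frac{J(\pi^*)}{nr}\ge\frac{\|\hat f-f_0\|^2+s_0^2}{2\sigma_0^2r}+(1-o_P(1))\,\Psi(t/r)-o_P(1).$$
Comparison with \eqref{e:up} yields
$$t/r\to\tau_0,\qquad \|\hat f-f_0\|^2+s_0^2=o_P(r),\qquad J(\pi^*)/(nr)\to\Psi(\tau_0).$$
Since $V=s_0^2+(v+o_P(1))t$, this proves (1). Since $F-J=O_P(\log n)$, it also proves (3).

For (2), note that $K/k\to0$. By Lemma \ref{l:mean}(2), $f_{\bb\theta}$ can be coupled with a normalized i.i.d.\ sum $G_k$ so that
$$E\big\|(f_{\bb\theta}-f_0)/\sqrt r-\sqrt{\tau_0}\,G_k\big\|^2\to0.$$
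The central limit theorem in Hilbert space gives $G_k\Rightarrow G$. By \eqref{e:Dr}, $D=\sigma_0^2+Ar+o_P(r)$. As $r\sqrt n\to\infty$, Lemma \ref{l:dec} gives the limit of the second coordinate.

When $\sigma^2-\sigma_0^2=O(r)$, the square root in \eqref{e:hell} equals $1-O(r^2)$. Also, $r^{-1}\int(1-e^{-ra_nh_n^2})\to a\|h\|^2$ whenever $h_n\to h$ in $L^2$ and $a_n\to a>0$. The extended continuous mapping theorem, with $a=1/(8\sigma_0^2)$, gives the third coordinate.
\end{proof}

\begin{remark}
Fix a credibility level in $(0,1)$. By Theorem \ref{t:rate}, the $L^2$ credible ball centered at $\hat f$ covers $f_0$ with probability tending to $1$, and its radius is of larger order than the error of $\hat f$. The equal-tailed credible interval for $\sigma^2$ covers $\sigma_0^2$ with probability tending to $0$. That mean-field VB can overstate predictive variance was shown for linear regression in \cite{Odg}.
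\end{remark}

\section{Deep networks and the true posterior}

\subsection{Collapse at every depth}

Replace $\tilde{\bb x}$ in \eqref{e:net} by an arbitrary measurable feature vector $\bb h_{\bb\eta}(\bb x)$, whose form and dimension may depend on $n$. The parameter $\bb\eta$ contains the weights of all earlier layers and any hyperparameters of the hidden weights. Thus $k$ is now the width of the last hidden layer.

\medskip\noindent{\bf Prior distribution:} The prior of $\bb\eta$ is arbitrary. Given $\bb\eta$, the $\gamma_j$ are i.i.d.\ with a law $p(\cdot\mid\bb\eta)$ that is symmetric about $0$. The remaining parameters are independent of $(\bb\eta,\bb\gamma)$ and distributed as in \eqref{e:prior}.

\medskip\noindent{\bf Variational family:} The factor for $(\bb\eta,\bb\gamma)$ ranges over any class of products $q_{\bb\eta}\times\prod_j\nu_j$ that has a member at KL divergence $o(n)$ from the prior. The laws $q_{\bb\eta}$ and $\nu_j$ need not be Gaussian or factorize further. The other factors are as in Section 2, which is a special case of this setting.

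\begin{theorem}\label{t:deep}
Take any sequence of data sets whose responses have a bounded sample mean $\bar y$ and a sample variance $\hat\sigma_y^2$ bounded away from $0$ and $\infty$. If $\liminf k/n^2>1$, then
$$\sup_{\bb x}E_{\pi^*}\big(f_{\bb\theta}(\bb x)-\bar y\big)^2\to0,\qquad \pi^*\big(|\sigma^2-\hat\sigma_y^2|>\varepsilon\big)\to0\quad\text{for every }\varepsilon>0.$$
\end{theorem}

The theorem is deterministic and applies even to noiseless data.

\begin{proof}
The computation in Lemma \ref{l:dec} is unchanged if $K$ includes the divergence of the factor for $(\bb\eta,\bb\gamma)$. Up to an additive constant, the objective is $\frac{n'}2\log(D+2\lambda/n)+K+H+R$.

Compare $\pi^*$ with the law that has $t=n^{-1/2}$, $\beta_j\sim N(0,t/k)$, $\beta_0\sim N(\bar y,1/n)$, and a factor for $(\bb\eta,\bb\gamma)$ at divergence $o(n)$. For this law, $D=\hat\sigma_y^2+o(1)$ and $K+H=o(n)$. Hence $\pi^*$ satisfies
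\begin{equation}\label{e:deep}
\frac K{n'}\le\frac12\log\frac{\hat\sigma_y^2}{D+2\lambda/n}+o(1).
\end{equation}
In particular, $D\le\hat\sigma_y^2+o(1)$ and $K=O(n\log n)=o(k)$.

Put $w_j^2=2E_{q_{\bb\eta}}\KL(\nu_j,p(\cdot\mid\bb\eta))$ and $\tilde s_j=s_j\sqrt{k/t}$. The chain rule and \eqref{e:gauss} give
\begin{equation}\label{e:deepK}
2K\ge\sum_{j=1}^k\big(km_j^2/t+(\tilde s_j-1)^2+w_j^2\big).
\end{equation}
Let $\varphi_j(\bb x,\bb\eta)=\int\psi(\gamma^\top\bb h_{\bb\eta}(\bb x))\nu_j(d\gamma)-1/2$, and let $\varphi_j(\bb x)$ be its mean under $q_{\bb\eta}$. Symmetry of the prior and Pinsker's inequality give $E_{q_{\bb\eta}}\varphi_j(\bb x,\bb\eta)^2\le w_j^2/4$. With $b=m_0+\sum_jm_j/2$, it follows that
$$u:=\sup_{\bb x}|\hat f(\bb x)-b|\le\tfrac12\sum_j|m_j|w_j\le\tfrac12K\sqrt{t/k}.$$
Conditioning on $(\bb\eta,\bb\gamma)$ and using the triangle inequality in $\R^k$, we get for every $\bb x$
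$$\big(\operatorname{Var}f_{\bb\theta}(\bb x)\big)^{1/2}\ge\Big(\frac tk\sum_j\tilde s_j^2\big(\tfrac12+\varphi_j(\bb x)\big)^2\Big)^{1/2}\ge\sqrt t\,\Big(\frac12-C\sqrt{K/k}\Big).$$
So $t\le(4+o(1))V_n$ and $u\le(1+o(1))K\sqrt{V_n/k}$.

Since $\hat\sigma_y\le\sqrt D+u$ and $V_n\le D$, \eqref{e:deep} gives
$$K/n'\le u/\sqrt D+o(1)\le(1+o(1))K/\sqrt k+o(1).$$
As $\liminf\sqrt k/n>1$, we conclude that $K=o(n)$, and then $u\to0$. Therefore $D\ge\hat\sigma_y^2+(b-\bar y)^2+V_n-o(1)$. The upper bound on $D$ now shows that $b-\bar y$, $V_n$ and $D-\hat\sigma_y^2$ tend to $0$, and hence so do $t$ and $s_0$.

Finally, the variance decomposition, the Cauchy--Schwarz inequality and \eqref{e:deepK} give, uniformly in $\bb x$,
$$\operatorname{Var}f_{\bb\theta}(\bb x)\le s_0^2+\sum_js_j^2+\sum_jm_j^2\Big(1+\sum_jw_j^2\Big)\le s_0^2+(1+o(1))t+\frac{2tK(1+2K)}k\to0.$$
Lemma \ref{l:dec} gives the statement on $\sigma^2$.
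\end{proof}

\subsection{Consistency of the true posterior}

We return to the model of Section 2. Let $\mathcal H$ be the space of functions $b+\int a(\gamma)\psi_\gamma\,p_\gamma(d\gamma)$ with $a\in L^2(p_\gamma)$. It contains $\varphi_\nu$ for every $\nu=N(\mu,\zeta^2I)$. A function orthogonal to $\mathcal H$ is orthogonal to every $\psi_\gamma$, so $\mathcal H$ is dense in $L^2$ by universal approximation \cite{Hor}. By the chain rule, $-n^{-1}E_0\log Z$ is the KL risk of the exact Bayes predictive density, averaged over the sample sizes $0,\dots,n-1$.

\begin{theorem}\label{t:true}
Let $f_0\in L^2$, and let $k$ grow arbitrarily fast.
\begin{enumerate}
\item $-n^{-1}E_0\log Z\to0$, and this quantity is $O(n^{-1/2})$ if $f_0\in\mathcal H$.
\item If $\bar z<\infty$, then for every $\varepsilon>0$ there is $\delta>0$ such that $\pi(\mathcal V_\varepsilon^c)=o_P(e^{-\delta n})$.
\end{enumerate}
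\end{theorem}

\begin{proof}
Take $f=b+\int a\psi_\gamma\,dp_\gamma\in\mathcal H$, and write $\|a\|^2=\int a^2dp_\gamma$ and $t=n^{-1/2}$. Define a law $q'$ as follows. The variables $z$ and $\sigma^2$ follow their priors restricted to $[t,2t]$ and $[\sigma_0^2,\sigma_0^2+1/n]$. Further, $\beta_0\sim N(b,1/n)$, $\gamma_j\sim p_\gamma$, and $\beta_j\mid\gamma_j,z\sim N(a(\gamma_j)/k,z/k)$. Then $E_{q'}f_{\bb\theta}=f$ and
$$\KL(q',p)\le(\|a\|^2+C)/t+C\log n,\qquad E_{q'}\|f_{\bb\theta}-f\|^2\le2t+\|a\|^2/k+1/n.$$
Since $-\log Z\le F(q')$,
$$0\le-E_0\log Z\le\KL(q',p)+nE_{q'}\KL(l_0,l_{\bb\omega})\le\frac{n\|f-f_0\|^2}{2\sigma_0^2}+C_f\sqrt n.$$
This proves (1). As $E_0Z=1$, we have $E_0|\log Z|\le2-E_0\log Z$, so $\log Z=o_P(n)$. For the tests $T_n$ of Lemma \ref{l:test}, Fubini's theorem shows that $E_0[(1-T_n)Z\,\pi(\mathcal V_\varepsilon^c)]$ is exponentially small. Since $T_n=0$ with probability tending to one, Markov's inequality gives (2).
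\end{proof}

\begin{remark}
If $f_0\in\mathcal H$ in Theorem \ref{t:rate}, then $\log Z=O_P(\sqrt n)$ is negligible, and
$$\KL(\pi^*,\pi)=\big(3A/(2\sigma_0^2)+o_P(1)\big)(nk)^{1/3}.$$
This is the exact growth of the divergence on which the method of \cite{BM} rests.
\end{remark}

\section{Discussion}

A hyperprior on the output weights extends the range of consistent widths from at most order $n$ to $o(n^2)$. Within the range $\sqrt n\ll k\ll n^2$, width still has a price: multiplying $k$ by eight doubles the limiting posterior risk. The spread of the variational posterior is then a shrunken copy of the prior and does not measure the error of $\hat f$. The same spread is added to the estimate of the noise variance. At $k\sim c_*n^2$ it becomes cheaper to explain the whole signal as noise.

Our results concern near-global optima of the variational objective, and say nothing about a particular algorithm. The exact constants are derived for a fixed prior on the hidden weights, although Theorem \ref{t:deep} allows that prior to be hierarchical. For hyperpriors of unbounded support, we have proved only predictive consistency of the true posterior. The range $k=O(\sqrt n)$, and sharp thresholds for deep networks below $n^2$, remain open.

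\section{Appendix}

\subsection{General Lemmas}

Below, $C$ denotes a constant that does not depend on $n$, $k$ or $q$. Put $\vartheta(u)=u-1-\log u$. Since $\vartheta(u^2)=(u-1)^2+2\vartheta(u)$,
\begin{equation}\label{e:gauss}
2\KL\big(N(m,s^2),N(0,\rho^2)\big)=\frac{m^2}{\rho^2}+\vartheta\Big(\frac{s^2}{\rho^2}\Big)\ge\frac{m^2+(s-\rho)^2}{\rho^2}.
\end{equation}

\begin{lemma}\label{l:dec}
For $q\in\mathcal Q_n$ with $F(q)<\infty$, put
$$H=\tfrac k2E_q\vartheta(t/z)+\KL(q_z,g)-\tfrac12\log k,\qquad R=\KL\big(q_\sigma,IG(n'/2,\lambda+nD/2)\big).$$
\begin{enumerate}
\item $F(q)-J(q)$ does not depend on $q$ and equals $\frac12\log k+O_P(\log n)$.
\item $H\ge-C$. Given $t_1<\bar z$, for large $k$ every $t\in(0,t_1]$ is attained by some $q_z$ with $H\le C/t$.
\item If $D=O_P(1)$ and $M_n\to\infty$, then $\pi^*(|\sigma^2-D|>M_n/\sqrt n)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $F(q)=\KL(q,p)-E_q\log(L/L_0)$. As $E_q(t/z)=1$, the divergence of the $(\bb\theta,z)$ marginal from its prior is
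$$K+\tfrac k2E_q\log(z/t)+\KL(q_z,g)=K+H+\tfrac12\log k.$$
By conjugacy, the remaining terms of $F(q)$ add up to
$$R+\frac{n'}2\log\Big(\lambda+\frac{nD}2\Big)-\log\frac{\lambda^\alpha\Gamma(n'/2)}{\Gamma(\alpha)}-\frac n2\log\sigma_0^2-\frac{nS}{2\sigma_0^2}.$$
At $R=0$ and $D=S$, Stirling's formula reduces this to $-\frac n2\vartheta(S/\sigma_0^2)+O_P(\log n)=O_P(\log n)$.

(2) Nonnegativity of the KL divergence, boundedness of $zg(z)$ and the bound $\vartheta(e^u)\ge\min(u^2,|u|)/C$ give
$$H+\tfrac12\log k\ge-\log\int e^{-k\vartheta(t/z)/2}g(z)\,dz\ge-\log\Big(C\int_{\R} e^{-k\vartheta(e^u)/2}du\Big)\ge\tfrac12\log k-C.$$
For the upper bound, let $t/z$ be uniform on $[1-k^{-1/2},1+k^{-1/2}]$. Then $k\vartheta(t/z)\le C$ and $zq_z(z)\le C\sqrt k$. By (H), $-\log(zg(z))\le C/t$ on the support of $q_z$.

(3) Optimizing $q_\sigma$ alone lowers $J$ by $R$, so $R\le1$ for $\pi^*$. The law $IG(n'/2,\lambda+nD/2)$ is that of $(nD+2\lambda)/\chi^2_{n'}$. It gives the event in question a probability $\epsilon_n\to0$. By the data processing inequality, the probability under $\pi^*$ is at most $(R+\log2)/\log(1/\epsilon_n)$.
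\end{proof}

Let $\|f\|_B$ be the infimum of the total masses $|M|(\R^{p+1})$ of the signed measures $M$ with $f=\int\psi_\gamma M(d\gamma)$. Then $\|f\|_\infty\le\|f\|_B$. Since $\psi_0=1/2$, a constant $b$ has $\|b\|_B\le2|b|$. Let $\mathcal C$ be the closed absolutely convex hull of $\{\psi_\gamma\}$ in $L^2$.

The class $\{\psi_\gamma\}$ is a bounded VC-subgraph class, so its uniform covering numbers are polynomial \cite[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{VW}. By \cite[Theorem 2.6.9]{VW}, the covering numbers of $\mathcal C$ in $L^2$ then satisfy
\begin{equation}\label{e:ent}
\log N(u,\mathcal C)\le Cu^{-2+\delta_0}\qquad\text{for some }\delta_0>0.
\end{equation}
In particular, $\mathcal C$ is compact.

\begin{lemma}\label{l:emp}
There is $W_n=O_P(n^{-1/2})$ such that for all $f$ with $\|f\|_B<\infty$,
$$|\langle\xi,f\rangle_n|\le W_n\|f\|_B,\qquad
\big|\|f-f_0\|_n^2-\|f-f_0\|^2-(\|f_0\|_n^2-\|f_0\|^2)\big|\le W_n(\|f\|_B^2+2\|f\|_B).$$
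If $B_n=o(\sqrt n)$, the sample mean of $\min(|f-f_0|,1)$ differs from its integral by $o_P(1)$, uniformly over $\|f\|_B\le B_n$.
\end{lemma}

\begin{proof}
The classes $\{\xi\psi_\gamma\}$, $\{f_0\psi_\gamma\}$ and $\{\psi_\gamma\psi_{\gamma'}\}$ have square integrable envelopes and polynomial uniform covering numbers. Let $W_n$ be the largest deviation of a sample mean from its expectation over these classes. The maximal inequality \cite[Theorem 2.14.1]{VW} gives $E_0W_n\le C/\sqrt n$. Integration against $M$ and $M\times M$ proves the two bounds.

The same inequality bounds the Rademacher average of $\{\|f\|_B\le B_n\}$ by $CB_n/\sqrt n$. The map $u\mapsto\min(|u-f_0(\bb x)|,1)$ is $1$-Lipschitz. So the last claim follows by symmetrization and the contraction principle \cite[Theorem 4.12]{LT}.
\end{proof}

\begin{lemma}\label{l:norm}
\begin{enumerate}
\item The map $\|\cdot\|_*$ is lower semicontinuous on $L^2$, and $\|f\|_*\ge2\sd(f)$. Each set $\{\|f\|\le M,\ \|f\|_*\le M\}$ is compact in $L^2$ and bounded in $L^\infty$.
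\item If $f$ is the restriction to the cube of a $C^\infty$ function on $\R^p$, then $\|f\|_*<\infty$.
\item For every $\epsilon>0$ there is $\eta>0$ such that each $\varphi_\nu$ is an $L^2$ limit of finite sums of cost at most $(1+\epsilon)w(\nu)$ in which all $w(\nu_l)\ge\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Lower semicontinuity follows from the definition. Since $\varphi_\nu=\int\psi_\gamma\,d(\nu-p_\gamma)$ and $0\le\psi\le1$, Pinsker's inequality gives
\begin{equation}\label{e:pins}
\|\varphi_\nu\|_B\le w(\nu),\qquad\|\varphi_\nu\|_\infty\le w(\nu)/2.
\end{equation}
The second bound gives $\|f\|_*\ge2\sd(f)$. Together they show that the sets in question are closed subsets of multiples of $\mathcal C$.

(2) We may assume that $f$ has compact support in $\R^p$. For $b\in\R$ and $\mu\in\R^p$, write $\varphi_{b,\mu}$ for $\varphi_\nu$ with $\nu=N((b,\mu),\zeta^2I)$. Then $w(\nu)=|(b,\mu)|/\zeta$. Let
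$$d(s)=\int e^{-isu}\big(\psi(u+1)-\psi(u)\big)du.$$
This function is smooth, and $|d(s)|=2\pi|\sin(s/2)|/\sinh(\pi s)>0$ on $[1,2]$. By Fubini's theorem,
$$\int e^{-isb}(\varphi_{b+1,\mu}-\varphi_{b,\mu})(\bb x)\,db=d(s)\exp\big(is\mu^\top\bb x-s^2\zeta^2|\tilde{\bb x}|^2/2\big).$$
Take a smooth nonzero $\chi\ge0$ supported in $[1,2]$, and put $M(\bb x)=\int\chi(s)e^{-s^2\zeta^2|\tilde{\bb x}|^2/2}ds>0$. Write $f/M=\int e^{i\mu^\top\bb x}u(\mu)\,d\mu$ with $u$ a Schwartz function. Then
$$a(b,\mu)=\int e^{-isb}\,\chi(s)\,s^pu(s\mu)/d(s)\,ds$$
is a Schwartz function, and $f=\iint a(b,\mu)(\varphi_{b+1,\mu}-\varphi_{b,\mu})\,db\,d\mu$. Taking real parts and Riemann sums gives $\|f\|_*\le C\iint|a|(1+|b|+|\mu|)<\infty$.

(3) Only $\nu=N(\mu,\Sigma)$ with $w(\nu)<\eta$ needs attention. Then $|\mu|\le\zeta w(\nu)$ and $|\Sigma-\zeta^2I|\le C\eta$. If $\mu=0$, then $\varphi_\nu=0$. Otherwise put $\mu'=\zeta\eta\mu/|\mu|$, $\nu'=N(\mu',\zeta^2I)$ and $a=|\mu|/(\zeta\eta)$. Then $w(\nu')=\eta$, and $a\varphi_{\nu'}$ has cost $|\mu|/\zeta\le w(\nu)$. It remains to represent $\varphi_\nu-a\varphi_{\nu'}$ at small cost.

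Let $\nu_u=N(u,\zeta^2I/2)$. For small $\eta$ we have $\eta\le w(\nu_u)\le C(1+|u|)$. Let $e_{\mu,\Sigma}(u)$ be the odd part of the density of $N(\mu,\Sigma-\zeta^2I/2)$. As $\varphi_{\nu_u}$ is odd in $u$,
$$\varphi_\nu=\int\varphi_{\nu_u}\,e_{\mu,\Sigma}(u)\,du.$$
Near $(0,\zeta^2I)$, the map $(\mu,\Sigma)\mapsto e_{\mu,\Sigma}$ is twice continuously differentiable into $L^1((1+|u|)du)$, and it vanishes at $\mu=0$. Hence $e_{\mu,\Sigma}=\mathcal L\mu+O(\eta|\mu|)$ in this space, for a fixed linear map $\mathcal L$. Likewise $ae_{\mu',\zeta^2I}=\mathcal L\mu+O(\eta|\mu|)$. So $\varphi_\nu-a\varphi_{\nu'}$ is a limit of Riemann sums in the $\varphi_{\nu_u}$ of cost at most $C\eta\,w(\nu)$. Choose $\eta$ with $C\eta\le\epsilon$.
\end{proof}

Part (1) of the next lemma refines the bound on the mean in \cite{Cok}. The coupling in part (2) is the Gaussian case of the transport inequality of \cite{Tal}.

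\begin{lemma}\label{l:mean}
Let $q\in\mathcal Q_n$ have $F(q)<\infty$, and put $b=m_0+\sum_{j\ge1}m_j/2$.
\begin{enumerate}
\item $\hat f=b+\sum_jm_j\varphi_{\nu_j}$, and both $\|\hat f\|_*$ and $\|\hat f-b\|_B$ are at most $K\sqrt{t/k}$.
\item Let $G_k=k^{-1/2}\sum_jU_j\psi_{\gamma_j^\circ}$, with independent $U_j\sim N(0,1)$ and $\gamma_j^\circ\sim p_\gamma$. There is a coupling of $G_k$ and $\bb\theta\sim q$ such that, for every $\bb x$,
$$E\big(f_{\bb\theta}(\bb x)-\hat f(\bb x)-(\beta_0-m_0)-\sqrt t\,G_k(\bb x)\big)^2\le CtK/k.$$
In particular, if $K/k\to0$, then both $V$ and $V_n$ equal $s_0^2+(v+o_P(1))t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The formula for $\hat f$ follows from independence. By \eqref{e:gauss},
$$K\ge\tfrac12\sum_j\big(km_j^2/t+w(\nu_j)^2\big)\ge\sqrt{k/t}\sum_j|m_j|w(\nu_j).$$
Now use the definition of $\|\cdot\|_*$ and \eqref{e:pins}.

(2) Write $\nu_j=N(\mu_j,\Sigma_j)$. Put $\beta_j=m_j+s_jU_j$, $\beta_j^\circ=\sqrt{t/k}\,U_j$ and $\gamma_j=\mu_j+\Sigma_j^{1/2}\gamma_j^\circ/\zeta$. Since $\psi$ is bounded and Lipschitz, at each $\bb x$
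$$E(\beta_j\psi_{\gamma_j}-\beta_j^\circ\psi_{\gamma_j^\circ})^2\le2E(\beta_j-\beta_j^\circ)^2+C(t/k)E|\gamma_j-\gamma_j^\circ|^2.$$
By \eqref{e:gauss}, the right sides sum to at most $CtK/k$. The quantity to be bounded is the variance of the sum of these independent differences, which proves the inequality. The last claim follows from the triangle inequality, the independence of $\beta_0$, and the law of large numbers for the function $\bb x\mapsto EG_k(\bb x)^2$, which does not depend on $k$.
\end{proof}

\subsection{Propositions for Theorems \ref{t:cons} and \ref{t:rate}}

\begin{proposition}\label{p:upper}
Let $\|f\|_*<\infty$ and $\epsilon>0$. Let $0<t_n\le t_1<\bar z$ be deterministic with $kt_n\to\infty$. For large $n$ there is $q\in\mathcal Q_n$ with $t=t_n$, $R=0$ and
\begin{align*}
K+H&\le(\|f\|_*+\epsilon)\sqrt{k/t_n}+C/t_n+C\log n,\\
D&\le S+\big(\|f-f_0\|_n+o_P(\sqrt{t_n})\big)^2+(v+o_P(1))t_n+O_P(n^{-1/2}).
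\end{align*}
\end{proposition}

\begin{proof}
The rounding below is a form of Maurey's argument (see \cite{Bar}). Put $\rho=\sqrt{t_n/k}$, so that $\rho=o(t_n)$ and $k\rho\to\infty$. By Lemma \ref{l:norm}(3), there is a finite sum $f'=b+\sum_lc_l\varphi_{\nu_l}$ with $\|f'-f\|^2\le\rho$, with cost at most $\|f\|_*+\epsilon/2$, and with all $w_l=w(\nu_l)\ge\eta$. Here $\eta>0$ does not depend on $n$, and $b$ is bounded by \eqref{e:pins}.

Round the numbers $|c_l|/(\rho w_l)$ to adjacent integers $n_l$, independently and without bias. Then $\operatorname{Var}n_l\le En_l$. Put $f''=b+\sum_l\operatorname{sign}(c_l)\,n_l\rho w_l\varphi_{\nu_l}$. We have
$$E\sum_ln_lw_l^2\le\frac{\|f\|_*+\epsilon/2}\rho,\qquad E\|f''-f'\|^2\le\rho^2E\sum_ln_lw_l^2\le C\rho.$$
By Markov's inequality, some outcome satisfies both $\sum_ln_lw_l^2\le(\|f\|_*+\epsilon)/\rho$ and $\|f''-f\|^2\le C\rho$, where $C$ may depend on $\epsilon$. Fix this outcome. Then $\sum_ln_l\le C/(\eta^2\rho)=o(k)$.

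For each $l$, give $n_l$ nodes the law $\beta_j\sim N(\operatorname{sign}(c_l)\rho w_l,\rho^2)$, $\gamma_j\sim\nu_l$. Each such node contributes $w_l^2$ to $K$. Give the other nodes the law $N(0,\rho^2)\times p_\gamma$, which contributes nothing. Take $s_0^2=1/n$ and $m_0=b-\sum_jm_j/2$. Since $\sum_j|m_j|\le C/\eta$, $m_0$ is bounded and $\beta_0$ contributes $O(\log n)$. Take $q_z$ from Lemma \ref{l:dec}(2) and the optimal $q_\sigma$. This proves the first bound.

The mean $\hat f=f''$ is nonrandom. Hence $\|\hat f-f\|_n^2=O_P(\rho)=o_P(t_n)$ and $\langle\xi,\hat f-f_0\rangle_n=O_P(n^{-1/2})$. Since $K/k\to0$, Lemma \ref{l:mean}(2) gives the second bound.
\end{proof}

The next proposition is the main step. It shows that $\pi^*$ does not fit the noise.

\begin{proposition}\label{p:key}
Let $n^{-1/2}\le e_n\le1$ be deterministic with $ne_n/k\to0$, and suppose $J(\pi^*)\le O_P(ne_n)$. Then
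$$K/n,\quad t,\quad V_n,\quad\|\hat f-f_0\|_n^2,\quad|D-S|\qquad\text{are all }O_P(e_n).$$
Both $V$ and $V_n$ equal $s_0^2+(v+o_P(1))t$, and $\|\hat f\|_B=O_P(1+ne_n^{3/2}/\sqrt k)$. If also $n^2e_n^3=O(k)$, then
$$D=S+\|\hat f-f_0\|^2+s_0^2+(v+o_P(1))t+\big(\|f_0\|_n^2-\|f_0\|^2\big)+O_P(n^{-1/2}).$$
\end{proposition}

\begin{proof}
By Lemma \ref{l:dec}(1), $F(\pi^*)\le o_P(k)$. Let $q_j$ be the law of $(\beta_j,\gamma_j)$ under $\pi^*$, and $q_j^-$ that of $(-\beta_j,-\gamma_j)$. Let $\delta_j\in[0,1]$ be their total variation distance, and put $\Delta=\sum_j\delta_j^2$.

\smallskip\noindent{\it Step 1: $\Delta=o_P(k)$.} Replace the prior density of $\beta_0$ by its maximum $(2\pi\zeta^2)^{-1/2}$. This gives an improper prior $p^\flat\ge p$. Let $Z^\flat=\int(L/L_0)p^\flat$.

We first show that $Z^\flat=O_P(1)$. Let $L^\perp$ and $L_0^\perp$ be the densities, given the design, of the projection of $(y_i)$ on the hyperplane orthogonal to $(1,\dots,1)$. Then
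$$\int L\,d\beta_0=n^{-1/2}L^\perp,\qquad L_0=L_0^\perp\,(2\pi\sigma_0^2)^{-1/2}e^{-n\bar\xi^2/(2\sigma_0^2)},$$
where $\bar\xi$ is the mean of the $\xi_i$. The integral of $L^\perp/L_0^\perp$ against the prior of the other parameters has expectation one, and $n\bar\xi^2=O_P(1)$. This proves the claim. The probability density $\pi^\flat=Lp^\flat/(L_0Z^\flat)$ therefore satisfies
$$\KL(\pi^*,\pi^\flat)\le F(\pi^*)+\log Z^\flat\le o_P(k).$$

Since $\psi(-u)=1-\psi(u)$, the map $(\beta_0,\beta_j,\gamma_j)\mapsto(\beta_0+\beta_j,-\beta_j,-\gamma_j)$ preserves $L$. It also preserves $p^\flat$ and Lebesgue measure. So the marginal $\mu$ of the $k$ nodes under $\pi^\flat$ is invariant under a change of sign of any node. The same is true of $\bar q=\prod_j\bar q_j$, where $\bar q_j=(q_j+q_j^-)/2$. Hence $\log(\bar q/\mu)$ has the same integral under $\prod_jq_j$ as under $\bar q$, and
$$\KL(\pi^*,\pi^\flat)\ge\KL\Big(\prod_jq_j,\mu\Big)=\sum_j\KL(q_j,\bar q_j)+\KL(\bar q,\mu)\ge\Delta/2$$
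by Pinsker's inequality.

\smallskip\noindent{\it Step 2: $t\le CV_n$ with probability tending to one.} Let $I=\{j\ge1:\delta_j\le1/2\}$. By Step 1, $|I|\ge k-4\Delta\ge k/2$ with probability tending to one. Let $\nu_j^-$ be the reflection of $\nu_j$. Then $\varphi_{\nu_j}=\frac12\int\psi_\gamma\,d(\nu_j-\nu_j^-)$, and so
\begin{equation}\label{e:sym}
\|\varphi_{\nu_j}\|_B\le\delta_j,\qquad\|\varphi_{\nu_j}\|_\infty\le\delta_j/2.
\end{equation}
For $j\in I$ this gives $E_{\pi^*}\psi_{\gamma_j}(\bb x)\ge1/4$ at every $\bb x$. Also $|m_j|\le s_j$, because otherwise the laws $N(\pm m_j,s_j^2)$ would be at distance greater than $1/2$. Therefore
$$V_n\ge\sum_{j\in I}s_j^2\,E_{\pi^*}\|\psi_{\gamma_j}\|_n^2\ge\frac1{32}\sum_{j\in I}E_{\pi^*}\beta_j^2.$$

Let $\Lambda$ be the number of $j\ge1$ with $k\beta_j^2\le z/100$. Under $\pi^*$, $z$ is independent of the $\beta_j$. So Markov's inequality gives
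$$E_{\pi^*}\Lambda\ge\sum_{j\in I}\big(1-100kE_{\pi^*}\beta_j^2/t\big)\ge k/2-3200\,kV_n/t.$$
Under the prior, $\Lambda$ is binomial with success probability below $0.08$. Hence $E_0\int e^\Lambda(L/L_0)p=\int e^\Lambda p\le e^{k/7}$. The divergence of $\pi^*$ from the law proportional to $e^\Lambda Lp$ is nonnegative, which gives
$$E_{\pi^*}\Lambda\le F(\pi^*)+\log\int e^\Lambda(L/L_0)\,p\le k/4$$
with probability tending to one. The two bounds on $E_{\pi^*}\Lambda$ give $t\le12800\,V_n$.

\smallskip\noindent{\it Step 3: $K=O_P(ne_n)$.} Put $\kappa=K/n$, and let $b$ be as in Lemma \ref{l:mean}. By \eqref{e:sym}, the Cauchy--Schwarz inequality, the bound $\sum_{j\ge1}m_j^2\le2tK/k$, and Steps 1 and 2,
$$\|\hat f-b\|_B\le\sum_j|m_j|\delta_j\le\sqrt{2tK\Delta/k}\le o_P(1)\sqrt{nV_n\kappa}.$$
Further, $|b|\le\|\hat f-f_0\|_n+\|f_0\|_n+\|\hat f-b\|_B$. So Lemma \ref{l:emp} gives
$$|\langle\xi,\hat f\rangle_n|\le W_n\big(2\|\hat f-f_0\|_n+2\|f_0\|_n+3\|\hat f-b\|_B\big).$$
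We insert this bound and $\langle\xi,f_0\rangle_n=O_P(n^{-1/2})$ in the identity
\begin{equation}\label{e:Did}
D=S-2\langle\xi,\hat f-f_0\rangle_n+\|\hat f-f_0\|_n^2+V_n.
\end{equation}
For some $S'=S-O_P(n^{-1/2})$ and some nonnegative $\epsilon_n=o_P(1)$, we obtain
\begin{equation}\label{e:Dlow}
D\ge S'+\tfrac12\|\hat f-f_0\|_n^2+V_n-\epsilon_n\sqrt{V_n\kappa}.
\end{equation}

Work on the event $S'>0$, and put $x=\epsilon_n^2\kappa/S'$. We claim that $\log(D/S')\ge-2x$. Minimizing \eqref{e:Dlow} over $V_n$ gives $D/S'\ge1-x/4$, which proves the claim if $x\le1$. Since $V_n\le D$, \eqref{e:Dlow} also gives $S'\le D+\epsilon_n\sqrt{D\kappa}$. This implies $\sqrt{S'/D}\le1+\sqrt x$, which proves the claim if $x\ge1$. By \eqref{e:J},
$$J(\pi^*)\ge(1-o_P(1))K-O_P(\sqrt n),$$
and hence $K=O_P(ne_n)$.

\smallskip\noindent{\it Step 4: conclusion.} By \eqref{e:J}, $D-S\le O_P(e_n)$. Since $\epsilon_n\sqrt{V_n\kappa}\le(V_n+\epsilon_n^2\kappa)/2$, \eqref{e:Dlow} shows that $V_n$, $\|\hat f-f_0\|_n^2$ and $|D-S|$ are $O_P(e_n)$. By Step 2, so is $t$. As $K/k\to0$, Lemma \ref{l:mean}(2) gives the formula for $V$ and $V_n$. Lemma \ref{l:mean}(1) and the above bound on $|b|$ give the bound on $\|\hat f\|_B$. If $n^2e_n^3=O(k)$, then $\|\hat f\|_B=O_P(1)$, and the expansion of $D$ follows from \eqref{e:Did} and Lemma \ref{l:emp}.
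\end{proof}

\subsection{Proof of Proposition \ref{p:fixed}}

After optimizing $q_\sigma$, the objective is $\frac{n'}2\log D'+K$ up to a constant. Here $D'=D+2\lambda/n$, and $K$ is the divergence of $q(\bb\theta)$ from the fixed prior. Compare $\pi^*$ with the law that has $\beta_j\sim N(0,1/n)$ for $j\ge1$ and all other weights at their prior. That law has $D\le\|y\|_n^2+\zeta^2+k/n$ and $K\le Ck\log n$. Since $D'\ge2\lambda/n$ and $k\ge n$ for large $n$, the minimizer satisfies $K\le Ck\log n$ with probability tending to one.

Let $a_j=E_{\pi^*}\|\psi_{\gamma_j}\|_n^2$, and let $\mu_j$ be the mean of $\gamma_j$. If $a_j\le n^{-1/2}$, then $\psi(\mu_j^\top\tilde{\bb x}_i)^2\le2n^{-1/2}$ for some $i$. This forces $|\mu_j|\ge(\log n)/C$, so the node contributes at least $(\log n)^2/C$ to $K$. Hence all but $O(k/\log n)$ nodes have $a_j>n^{-1/2}$.

Stationarity in $s_j^2$ gives
$$s_j^2a_j=\Big(\frac{n'}{D'}+\frac1{\zeta^2a_j}\Big)^{-1}.$$
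If $D'\le n^{1/4}$, it follows that $D'\ge\sum_js_j^2a_j\ge(1-o(1))D'k/n$. This is impossible for large $n$. So $D'>n^{1/4}$ with probability tending to one. Under $\pi^*$, $\sigma^2$ has the law of $nD'/\chi^2_{n'}$, and the proposition follows. \qed

\subsection{Lemma for Theorem \ref{t:true}}

\begin{lemma}\label{l:test}
Let $\bar z<\infty$ and $\varepsilon>0$. There are $\delta>0$ and tests $T_n\in\{0,1\}$ such that $E_0T_n\to0$ and, for large $n$,
$$\int_{\mathcal V_\varepsilon^c}E_{\bb\omega}(1-T_n)\,p(\bb\omega)\,d\bb\omega\le e^{-\delta n}.$$
\end{lemma}

\begin{proof}
Let $\chi(u)=e^{-u^2/2}$ and $\chi_\sigma(u)=E\chi(u+\sigma U)$, with $U$ standard normal. The function $\chi_\sigma$ is $1$-Lipschitz, and its maximum is $\chi_\sigma(0)=(1+\sigma^2)^{-1/2}$. Put
$$d_1(f)=\chi_{\sigma_0}(0)-\int\chi_{\sigma_0}(f-f_0),\qquad d_2(f,\sigma)=\Big|\chi_{\sigma_0}(0)-\int\chi_\sigma(f-f_0)\Big|.$$
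If both tend to $0$ along a sequence, then $f\to f_0$ in measure and $\sigma\to\sigma_0$, so $d_H\to0$. Hence there is $\eta>0$ such that $\max(d_1,d_2)\ge8\eta$ on $\mathcal V_\varepsilon^c$.

We build a sieve as in \cite{VZ}. Choose a finite dimensional space $\mathcal E\subset L^2$ that contains the constants and lies within $\eta/(2\sqrt{\bar z})$ of every $\psi_\gamma$. Let $\mathcal E_1$ be its ball of radius $2\sqrt{\zeta^2+\bar z}$. Given $z$ and the $\gamma_j$, the prior law of $f_{\bb\theta}$ is centered Gaussian. By Markov's inequality, $f_{\bb\theta}$ lies within $\eta$ of $\mathcal E_1$ with probability at least $1/2$. The unit ball of its Cameron--Martin space is contained in $(2\zeta+\sqrt{\bar z})\mathcal C$. By the Gaussian isoperimetric inequality \cite{Bor}, $f_{\bb\theta}$ therefore lies within $\eta$ of
$$\mathcal E_1+\sqrt n\,(2\zeta+\sqrt{\bar z})\,\mathcal C$$
with prior probability at least $1-e^{-n/2}$. By \eqref{e:ent}, the set $\mathcal F_n$ of functions with this property has a $2\eta$-net of cardinality $e^{o(n)}$.

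Let $T_n=1$ if either of the following holds.
\begin{enumerate}
\item The sample mean of $\chi(y-f_0(\bb x))$ differs from $\chi_{\sigma_0}(0)$ by more than $4\eta$.
\item For some net point $f'$ with $d_1(f')\ge6\eta$, the sample mean of $\chi(y-f'(\bb x))-\chi(y-f_0(\bb x))$ exceeds $-4\eta$.
\end{enumerate}
Under the true law, the statistic in (1) has mean $\chi_{\sigma_0}(0)$, and that in (2) has mean $-d_1(f')\le-6\eta$. Hoeffding's inequality and a union bound give $E_0T_n\to0$.

Now take $\bb\omega\in\mathcal V_\varepsilon^c$ with $f_{\bb\theta}\in\mathcal F_n$. If $d_2\ge8\eta$, then (1) holds except with exponentially small probability. If $d_1\ge8\eta$, a net point $f'$ within $2\eta$ of $f_{\bb\theta}$ has $d_1(f')\ge6\eta$. Under $\bb\omega$, the corresponding statistic in (2) has mean
$$\int\chi_\sigma(f_{\bb\theta}-f')-\int\chi_\sigma(f_{\bb\theta}-f_0)\ge-2\eta.$$
So (2) holds except with exponentially small probability. Both bounds are uniform in $\bb\omega$. Adding the prior mass of $\{f_{\bb\theta}\notin\mathcal F_n\}$ completes the proof.
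\end{proof}

\end{document}
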